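\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,booktabs,graphicx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\MI}{\mathsf I}

\begin{document}
\title[Score conversion between diffusion models]{Score conversion between Gaussian and non-Gaussian diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tweedie's formulae are now available for diffusion models driven by geometric Brownian motion and by Bessel, squared Bessel, CIR and CEV processes. We ask how many evaluations of the score of one model are needed to compute the score of the same $d$-dimensional data under another. If the evaluations carry exponentially small noise and the coordinates take at least three values, there is a dichotomy. One evaluation suffices when the models differ by a change of time and space, and $e^{\Omega(d)}$ are necessary otherwise. With exact evaluations the problem becomes asymmetric. For data in $\{1,\dots,K\}^d$, Gaussian scores still require $e^{\Omega(d)}$ evaluations to produce any of the non-Gaussian ones. In contrast, Bessel scores whose index is not a half-integer produce Gaussian scores with polynomially many evaluations. For such indices, Bessel, squared Bessel, CIR and CEV scores produce those of all the other models with $\exp(O(d^{1/5}\log^2d))$ evaluations.
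\end{abstract}
\maketitle

\section{Introduction}

A diffusion model corrupts a sample $X_0\sim\pi$ by running a scalar stochastic differential equation independently in each of its $d$ coordinates. It generates new samples by reversing time \cite{Song}. Everything it learns about $\pi$ is stored in the \emph{score} $\nabla\log p(t,x)$, where $p(t,\cdot)$ is the density of $X_t$. The variance exploding (VE) and variance preserving (VP) models store the same object, since their scores differ by a change of time and space \cite{Karras}.

Tang, Touzi, Zhang and Zhou \cite{TTZZ} derived Tweedie's formulae, and hence training objectives, for five more processes: geometric Brownian motion (GBM), and the Bessel (BES), squared Bessel (BESQ), Cox--Ingersoll--Ross (CIR) and constant elasticity of variance (CEV) processes. They obtain the CIR and CEV scores from BESQ scores, again by changes of variables. The models thus fall into families, which we call \emph{types}, within which a trained score can be reused. We ask whether it can be reused across types.

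\begin{quote}
\emph{Suppose that the score of one model can be evaluated at any time and point. How many evaluations are needed to compute the score of the same data under another model?}
\end{quote}
Each of these scores determines $\pi$, so the issue is the dependence on the dimension.

\medskip
{\bf Contributions.} We consider data whose coordinates take values in a finite alphabet, such as pixel intensities, and prove three results. Table~\ref{tab:results} summarizes them.
\begin{itemize}
\item \emph{Noisy scores} (Theorem~\ref{thm:noisy}). On every alphabet with at least three letters, conversion between any two different types needs $e^{\Omega(d)}$ queries, even if the answers are accurate to $e^{-cd}$. This includes two CIR models with different indices, however close.
\item \emph{Exact Gaussian scores} (Theorem~\ref{thm:gauss}). If the alphabet contains a three-term arithmetic progression, the bound persists for VE and VP scores that are given as exact real numbers.
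\item \emph{Exact Bessel scores} (Theorem~\ref{thm:bessel}). The bound fails for exact BES, BESQ, CIR and CEV scores of index $\nu\notin\frac12+\mathbb Z$. They yield the scores of all the other models with subexponentially many queries. BES scores yield Gaussian scores with polynomially many.
\end{itemize}
The lower bounds are unconditional. They allow adaptive, randomized algorithms with unlimited computation, and they hold at a typical noised sample. The last two results show that, on a pixel alphabet, an exact Bessel score is exponentially more powerful than an exact Gaussian one.

\begin{table}[!h]
\caption{Number of queries for data in $\{1,\dots,K\}^d$, with $K\ge4$ fixed}
\label{tab:results}
\centering\small
\begin{tabular}{llll}
\toprule
Available score & Required score & Noise $e^{-cd}$ & Exact answers\\
\midrule
any & same type & $1$ & $1$\\
VE, VP, GBM & any other type & $e^{\Omega(d)}$ & $e^{\Theta(d)}$\\
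BES, BESQ, CIR, CEV & any other type & $e^{\Omega(d)}$ & $\exp(O(d^{1/5}\log^2d))$\\
BES & VE, VP & $e^{\Omega(d)}$ & $d^{O(1)}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize The last two upper bounds assume $\nu\notin\frac12+\mathbb Z$.}
\end{table}

{\bf Related Works.} The closest earlier results concern the reuse of a Gaussian score for posterior sampling. \cite{Gupta} proves that inpainting is intractable if one-way functions exist. \cite{BH} relates quadratic tilts to Ising models, and \cite{MRR} shows that linear tilts are easy while rank-one quadratic tilts can be NP-hard. These are conditional bounds on running time for anisotropic Gaussian likelihoods. Our bounds count queries, and our noise acts in the same way on every coordinate. \cite{Chandra} observes that the denoisers of all diffusions on a finite alphabet are values of a single function of the coordinatewise likelihoods. Proposition~\ref{prop:one} is an instance of that observation. Our question is whether the values of this function seen by one model give access to those seen by another.

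Random codebooks are used in \cite{XP,Settle} to prove lower bounds for sampling with approximate scores, and in \cite{CW} to compare diffusion language models. The query complexities there are polynomial in $d$. The proof of Theorem~\ref{thm:noisy} combines this device with the idea of mismatched decoding \cite{MKLS}. The proof of Theorem~\ref{thm:gauss} draws on the sum-and-difference characterization of the normal law \cite{Kac}, on coding for multiple-access channels \cite[Section 15.3]{CT}, and on lower bounds for set disjointness \cite{BFS,BJKS}. Theorem~\ref{thm:bessel} is an interpolation reduction in the spirit of \cite{Valiant}, and rests on Siegel's theorem on Bessel functions.

\medskip
{\bf Organization of the Paper.} Section~\ref{sc2} puts the models in a common form and defines conversion. Section~\ref{sc3} treats noisy scores and Section~\ref{sc4} exact scores. Section~\ref{sc5} lists what remains open.

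\section{Diffusion models and score conversion}\label{sc2}

Fix a finite alphabet $\sZ\subset(0,\infty)$ with $K$ letters, and let $Z=X_0$ have law $\pi$ on $\sZ^d$. Constants may depend on the alphabet, the two models and the target time, but not on $d$ or $\pi$. ``With high probability'' means with probability tending to one as $d\to\infty$. For $\nu\ge0$ put
\begin{equation}\label{eq:g}
g_\nu(u):=\Gamma(\nu+1)(2/u)^\nu I_\nu(u)=c_\nu\int_{-1}^1e^{us}(1-s^2)^{\nu-1/2}\,\mathrm ds,
\end{equation}
where $I_\nu$ is the modified Bessel function and $c_\nu>0$; see \cite[(10.32.2)]{DLMF}.

Consider a process in Table~\ref{tab:types} started at $z$. Then $R(t,X_t)$ is distributed as a Brownian motion (if $g=\exp$) or a Bessel process of index $\nu$ (if $g=g_\nu$), started at $r(z)$ and observed at time $\tau(t)$; see \cite[Section 3]{TTZZ}. With $b=1/(2\tau(t))$ and $\theta=R(t,x)/\tau(t)$, the transition density is therefore
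\begin{equation}\label{eq:ell}
C(t,x)\,\ell_{b,\theta}(z),\qquad \ell_{b,\theta}(z):=e^{-br(z)^2}g(\theta r(z)),
\end{equation}
where $C$ does not depend on $z$. We call $(r,g)$ the \emph{type} of the model. The variable $\theta$ ranges over $\Theta=\R$ if $g=\exp$, and over $\Theta=(0,\infty)$ otherwise. We assume that $\tau$ takes all positive values.

\begin{table}[!h]
\caption{The models and their types}
\label{tab:types}
\centering
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{
\begin{tabular}{lllllll}
\toprule
Process & Drift & Volatility & $\tau(t)$ & $R(t,x)$ & $r(z)$ & $g$\\
\midrule
VE & $0$ & $\sigma$ & $\int_0^t\sigma^2$ & $x$ & $z$ & $\exp$\\
VP & $-\alpha x$ & $\sqrt{2\alpha}$ & $e^{2\bar\alpha}-1$ & $e^{\bar\alpha}x$ & $z$ & $\exp$\\
GBM & $\mu x$ & $\sigma x$ & $\int_0^t\sigma^2$ & $\log x-\bar\mu+\tau/2$ & $\log z$ & $\exp$\\
BES & $(2\nu+1)/(2x)$ & $1$ & $t$ & $x$ & $z$ & $g_\nu$\\
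BESQ & $2(\nu+1)$ & $2\sqrt x$ & $t$ & $\sqrt x$ & $\sqrt z$ & $g_\nu$\\
CIR & $\alpha(\mu-x)$ & $\sigma\sqrt x$ & $\frac14\int_0^t\sigma^2e^{\bar\alpha}$ & $\sqrt{e^{\bar\alpha}x}$ & $\sqrt z$ & $g_\nu$\\
CEV & $\mu x$ & $\sigma x^\beta$ & $(\beta-1)^2\int_0^t\sigma^2e^{2(\beta-1)\bar\mu}$ & $(e^{-\bar\mu}x)^{1-\beta}$ & $z^{1-\beta}$ & $g_\nu$\\
\bottomrule
\end{tabular}}

\smallskip
{\footnotesize Here $\alpha,\mu,\sigma$ are functions of time, $\bar\alpha=\int_0^t\alpha$ and $\bar\mu=\int_0^t\mu$. For CIR, $\nu=2\alpha\mu/\sigma^2-1\ge0$ is constant. For CEV, $\beta>1$ and $\nu=1/(2\beta-2)$.}
\end{table}

For functions $p_1,\dots,p_d$ on $\sZ$, write $\Pi((p_i)_i):=\sum_z\pi(z)\prod_ip_i(z_i)$. Define the \emph{denoiser}
\[
m_\pi(b,\theta):=\nabla_\theta\log\Pi\big((\ell_{b,\theta_i})_i\big),\qquad b>0,\ \theta\in\Theta^d.
\]
By \eqref{eq:ell}, Tweedie's formula for all the models reads
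\begin{equation}\label{eq:tweedie}
\partial_i\log p(t,x)=\partial_x\log C(t,x_i)+\frac{\partial_xR(t,x_i)}{\tau(t)}\,m_\pi(b,\theta)_i,
\qquad m_\pi(b,\theta)_i=\E\big(\psi(\theta_i,Z_i)\,|\,X_t=x\big),
\end{equation}
where $\psi(\theta,z):=r(z)\,(g'/g)(\theta r(z))$. Evaluating the score is thus the same as evaluating the denoiser. We use the denoiser because it is bounded: $|\psi|\le r_*:=\max_\sZ|r|$. By \eqref{eq:g}, $g_\nu'/g_\nu$ is positive and increasing on $(0,\infty)$. Hence $\psi(\theta,\cdot)$ is injective for every type and every $\theta\in\Theta$.

Now fix a \emph{source} model of type $(r,g)$, a \emph{target} model of type $(\tilde r,\tilde g)$, and a positive time for the target. Objects attached to the target carry a tilde, and we write $\tilde\ell_y:=\tilde\ell_{\tilde b,y}$ and $\tilde m_\pi(y):=\tilde m_\pi(\tilde b,y)$. Let $Y\in\tilde\Theta^d$ be the sample noised by the target model, expressed in the variable $\tilde\theta$. Given $Z$, the $Y_i$ are independent, with positive continuous densities $f(Z_i,\cdot)$, and $f(\cdot,y)$ is proportional to $\tilde\ell_y$.

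A \emph{converter} is a measurable randomized algorithm that receives $Y$, chooses $N$ queries $(b,\theta)$ adaptively, and outputs an estimate $\hat m$ of $\tilde m_\pi(Y)$. It knows the models and the alphabet, but not $\pi$. A query with \emph{noise $\eta$} returns $m_\pi(b,\theta)$ plus an independent $\mathcal N(0,\eta^2I)$ vector. It is \emph{exact} if $\eta=0$. Our lower bounds produce laws $\pi=\pi_d$ for which
\begin{equation}\label{eq:fail}
\PP\big(|\hat m-\tilde m_\pi(Y)|^2\ge cd\big)\longrightarrow1.
\end{equation}
Up to a constant, this is no better than the guess $\hat m=0$.

\begin{proposition}\label{prop:one}
If the two types coincide, or if $K=2$, then $\tilde m_\pi(Y)$ is an explicit affine function of one value of $m_\pi$. Its Lipschitz constant is bounded independently of $d$ and $Y$.
\end{proposition}

\begin{proof}
If the types coincide, query $(\tilde b,Y)$. Otherwise let $\sZ=\{z_0,z_1\}$, with $r_0=r(z_0)<r_1=r(z_1)$. Choose $(b,\theta)$ so that
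\[
e^{-b(r_1^2-r_0^2)}\,g(\theta_ir_1)/g(\theta_ir_0)=\tilde\ell_{Y_i}(z_1)/\tilde\ell_{Y_i}(z_0)\quad\text{for all }i.
\]
For $g=\exp$ this is possible with any $b$. For $g=g_\nu$ the ratio $g(\theta r_1)/g(\theta r_0)$ increases from $1$ to $\infty$, so for large $b$ there is a solution with all $\theta_i\ge1$. The two posterior laws of $Z$ now agree. The $i$th coordinate of each denoiser is affine in the posterior probability of $\{Z_i=z_1\}$. The slope is at most $2\tilde r_*$ in absolute value for the target. For the source it equals $r_1-r_0$ if $g=\exp$, and it is at least $(r_1-r_0)(g'/g)(r_0)$ otherwise.
\end{proof}

The same proof applies if the two models give different numerical values to the two letters. It therefore covers the one-hot MNIST encodings of \cite[Section 4.1.1]{TTZZ}: each of the four exact scores in that experiment gives the other three with one query.

\section{Conversion from noisy scores}\label{sc3}

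The two cases of Proposition~\ref{prop:one} are the only ones in which stable conversion is cheap.

\begin{theorem}\label{thm:noisy}
Suppose that $K\ge3$ and that the two types differ. There is $c>0$ with the following property. For any converters making at most $e^{cd}$ queries with noise $\eta\ge e^{-cd}$, there are laws $\pi_d$ on $\sZ^d$ for which \eqref{eq:fail} holds.
\end{theorem}

We may discard letters, so we take $K=3$ throughout this section.

\subsection{Likelihood Curves}

Let $E$ be the plane $\R^\sZ$ modulo constants, with any norm. Consider the curves
\[
\Gamma_b:=\{\log\ell_{b,\theta}:\theta\in\overline\Theta\}\quad(b\in\R),\qquad
\tilde\Gamma:=\{\log\tilde\ell_y:y\in\tilde\Theta\}
\]
in $E$, where $\overline\Theta$ is the closure of $\Theta$ in $\R$.

\begin{lemma}\label{lem:curves}
Suppose that the two types differ.
\begin{enumerate}
\item[(a)] There is no $b\in\R$ with $\tilde\Gamma\subset\Gamma_b$.
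\item[(b)] There are $\delta>0$ and finitely many nondegenerate compact intervals $J_j\subset\tilde\Theta$ such that, for every $b$, some $j$ satisfies $\operatorname{dist}(\log\tilde\ell_y,\Gamma_b)\ge\delta$ for all $y\in J_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Rolle's theorem, any two distinct functions among $\log z$ and $z^p$ ($p\ne0$) form a basis of $E$. So do $r$ and $r^2$, since $r$ is injective. By \cite[(10.25.2), (10.40.1)]{DLMF}, we have in $E$
\begin{align}
\log g_\nu(\theta r)&=\frac{\theta^2r^2}{4(\nu+1)}+O(\theta^4)&&(\theta\to0),\label{eq:small}\\
\log g_\nu(\theta r)&=\theta r-\Big(\nu+\frac12\Big)\log r-\frac{4\nu^2-1}{8\theta r}+O(\theta^{-2})&&(\theta\to\infty).\label{eq:large}
\end{align}
In particular, for every type,
\begin{equation}\label{eq:proper}
\log\ell_{b,\theta}=\theta r-br^2+O(1)\quad\text{uniformly in }b\in\R,\ \theta\in\overline\Theta.
\end{equation}

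(a) Suppose that $\tilde\Gamma\subset\Gamma_b$. By \eqref{eq:proper}, $\tilde r$ is parallel to $r$ in $E$, so $\tilde r=r$. It remains to show that $\tilde g=g$.

If $g=\exp$, then $\Gamma_b$ is a line parallel to $r$. By \eqref{eq:small}, a Bessel curve leaves its endpoint in the direction $r^2$, so $\tilde g=\exp$.

If $g=g_\nu$, then $\Gamma_b$ stays within bounded distance of a half-line. It contains no line, so $\tilde g=g_{\tilde\nu}$ for some $\tilde\nu$. The equality $\log\tilde\ell_y=\log\ell_{b,\theta}$ forces $\theta=y+O(1)$. Apply to it a nonzero linear form $\Lambda$ with $\Lambda r=0$, and compare the terms of order $1/y$ in \eqref{eq:large}. This gives $(\nu^2-\tilde\nu^2)\Lambda(1/r)=0$, and hence $\nu=\tilde\nu$.

(b) We have $\Gamma_b=\Gamma_0-br^2$, and $\Gamma_0$ is closed by \eqref{eq:proper}. The distance in question is therefore continuous in $(b,y)$. By (a), for each $b$ it is positive at some $y$. By \eqref{eq:proper}, it tends to infinity as $|b|\to\infty$, locally uniformly in $y$. One interval thus serves all large $|b|$, and compactness handles the remaining $b$.
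\end{proof}

In both lower bounds, the target denoiser will be close to $\tilde\psi(Y,Z):=(\tilde\psi(Y_i,Z_i))_i$. The next lemma says that this vector cannot be guessed from $Y$ alone.

\begin{lemma}\label{lem:blind}
Let $Z$ consist of independent blocks of a fixed length. Suppose that each block is uniform on a fixed set $S$, on which the first coordinate is not constant. There is $c_0>0$ such that, if $\hat m$ is conditionally independent of $Z$ given $Y$, then $|\hat m-\tilde\psi(Y,Z)|^2\ge c_0d$ with high probability.
\end{lemma}

\begin{proof}
Fix a nondegenerate compact interval $J\subset\tilde\Theta$. With high probability, a fixed positive fraction of the blocks have all their $Y_i$ in $J$. In such a block, each point of $S$ has posterior probability at least some $p>0$, and the values of $\tilde\psi(Y_i,\cdot)$ are separated by some $2\delta>0$. Given $(Y,\hat m)$, these blocks are independent. In each of them the first coordinate has error at least $\delta$ with probability at least $p$. Chebyshev's inequality concludes the proof.
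\end{proof}

These errors occur at coordinates with $Y_i\in J$, where the factor $|\partial_x\tilde R|/\tilde\tau$ in \eqref{eq:tweedie} is bounded below. Both of our lower bounds therefore hold for the score itself as well.

\subsection{Proof of Theorem~\ref{thm:noisy}}

Let $\mu_y$ and $\lambda_{b,\theta}$ be $\tilde\ell_y$ and $\ell_{b,\theta}$ normalized to probability vectors on $\sZ$. First let $Z$ have the uniform law $\rho$ on $\sZ^d$. The posterior of $Z$ given $Y$ is then $\bigotimes_i\mu_{Y_i}$, and the mutual information $\MI:=\MI(Z_1;Y_1)$ is positive.

For $y\in\bigcup_jJ_j$, the vector $\mu_y$ stays in a compact part of the open simplex. By Lemma~\ref{lem:curves}(b), there is $\delta'>0$ such that for every $b$, some $j$ satisfies
\[
\sum_z\sqrt{\mu_y(z)\lambda_{b,\theta}(z)}\le e^{-\delta'}\quad\text{for all }y\in J_j,\ \theta\in\Theta.
\]
This sum is always at most one. With high probability, each $J_j$ contains a fixed positive fraction of the $Y_i$. Hence there is $\gamma\in(0,\MI/2)$ such that, with high probability,
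\begin{equation}\label{eq:bhat}
\E\bigg[\prod_i\Big(\frac{\lambda_{b,\theta_i}(Z_i)}{\mu_{Y_i}(Z_i)}\Big)^{1/2}\,\bigg|\,Y\bigg]\le e^{-4\gamma d}\quad\text{for all }(b,\theta).
\end{equation}
By the law of large numbers, also with high probability,
\begin{equation}\label{eq:lln}
e^{(\MI-\gamma)d}\le\prod_i3\mu_{Y_i}(Z_i)\le e^{(\MI+\gamma)d}.
\end{equation}

Draw $n=\lceil e^{(\MI-2\gamma)d}\rceil$ independent points $z^1,\dots,z^n$ from $\rho$, and let
\[
\pi:=\frac1d\,\rho+\frac{1-1/d}{n}\sum_{a=1}^n\delta_{z^a}.
\]
It suffices to prove \eqref{eq:fail} on average over $\pi$. At the cost of an event of probability $1/d$, and by symmetry, we may take $Z=z^1$. Then $Z$ has law $\rho$ and is independent of $z^2,\dots,z^n$.

\medskip
{\bf The target denoiser.} Consider the posterior odds of the rest of $\pi$ against the atom $a=1$, given the observation $Y$. Their conditional mean given $(Z,Y)$ is at most $2n/\prod_i3\mu_{Y_i}(Z_i)$. On the event \eqref{eq:lln} this is at most $4e^{-\gamma d}$. Since $\tilde\psi$ is bounded, $|\tilde m_\pi(Y)-\tilde\psi(Y,Z)|\to0$ in probability.

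\medskip
{\bf The queries.} Let $\pi'$ be $\pi$ with the atom $a=1$ removed, renormalized. In the \emph{reference run}, the converter receives the same $Y$, but its queries are answered using $\pi'$. Its queries and output are then conditionally independent of $Z$ given $Y$.

Apply Markov's inequality to \eqref{eq:bhat}. Except with probability $o(1)+Ne^{-\gamma d}$, every query of the reference run satisfies $\prod_i\lambda_{b,\theta_i}(Z_i)/\mu_{Y_i}(Z_i)\le e^{-6\gamma d}$. At such a query, compare the atom $a=1$ with the component $\rho/d$ of $\pi$. On the event \eqref{eq:lln}, the posterior weight of the atom is at most
\[
\frac dn\prod_i3\lambda_{b,\theta_i}(Z_i)\le d\,e^{-3\gamma d}.
\]
Thus $|m_\pi-m_{\pi'}|\le2r_*d^{3/2}e^{-3\gamma d}$ at that query. The total variation distance between the two noisy answers is at most this number divided by $\eta$.

Couple the answers successively. If $N$ and $1/\eta$ are at most $e^{\gamma d/2}$, the actual run and the reference run coincide with high probability. Lemma~\ref{lem:blind}, applied to the reference run, gives \eqref{eq:fail}. \qed

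\section{Conversion from exact scores}\label{sc4}

The preceding proof hides one atom below the noise. An exact answer depends on every atom, and the outcome now turns on the source model.

\subsection{Variance Exploding/Preserving Processes and Geometric Brownian Motion}

\begin{theorem}\label{thm:gauss}
Let the source have type $(r,\exp)$, and let the target have any other type. Suppose that $r(\sZ)$ contains a three-term arithmetic progression. There is $c>0$ with the following property. For any converters making at most $e^{cd}$ exact queries, there are laws $\pi_d$ on $\sZ^d$ for which \eqref{eq:fail} holds.
\end{theorem}

We will build the data from two independent codebooks, which Gaussian noise keeps independent and the target noise does not. A converter then amounts to a conversation between the owners of the codebooks. Their messages are real numbers, so we first show that random weights limit the information these numbers carry.

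\begin{lemma}\label{lem:pivot}
A speaker holds random elements $u^1,\dots,u^n$ of a finite set $\mathsf U$, and weights $w_1,\dots,w_n$. The weights are i.i.d.\ uniform on $[1,2]$ and independent of the $u^a$. A listener asks in turn for $L$ sums $\sum_aw_aF(u^a)$, where each $F:\mathsf U\to\R$ is a measurable function of the earlier replies. There is a rule for replying, the same for all listeners, such that the replies determine the sums exactly and
\[
\MI\big((u^a)_a;\text{replies}\big)\le L\log(1+4n^2|\mathsf U|).
\]
\end{lemma}

\begin{proof}
The speaker performs Gaussian elimination with pivoting. At each stage the listener knows distinct pivots $a_1,\dots,a_q$, the points $u^{a_l}$, functions $e_1,\dots,e_q$ on $\mathsf U$, and the sums $S_l=\sum_aw_ae_l(u^a)$. These satisfy
\[
e_l(u^{a_l})=1,\qquad e_l(u^{a_j})=0\quad(j<l),\qquad\max_a|e_l(u^a)|\le1.
\]
Given $F$, subtract the unique combination of the $e_l$ for which the remainder $\bar F$ vanishes at $u^{a_1},\dots,u^{a_q}$. The listener can compute $\bar F$. If $\bar F(u^a)=0$ for all $a$, the reply is $\emptyset$. Otherwise let $a_{q+1}$ be the first maximizer of $|\bar F(u^a)|$, put $e_{q+1}=\bar F/\bar F(u^{a_{q+1}})$, and reply $(a_{q+1},u^{a_{q+1}},S_{q+1})$. In either case the listener recovers the requested sum.

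Each reply lies in $\{\emptyset\}\cup(\{1,\dots,n\}\times\mathsf U\times[-2n,2n])$. Equip this set with the measure $\chi$ that is counting measure in the discrete variables and Lebesgue measure in the last one. Its mass is $1+4n^2|\mathsf U|$. We claim that, given $(u^a)_a$, the replies have density at most one with respect to $\chi^{\otimes L}$.

Fix the positions of the empty replies and the sequence of pivots $a_1,\dots,a_q$, and fix the weights with other indices. When this pattern occurs, $(S_1,\dots,S_q)$ is obtained from $(w_{a_1},\dots,w_{a_q})$ by the successive maps
\[
(S_1,\dots,S_{l-1},w_{a_l},\dots,w_{a_q})\longmapsto(S_1,\dots,S_l,w_{a_{l+1}},\dots,w_{a_q}).
\]
The function $e_l$ is determined by $S_1,\dots,S_{l-1}$ and vanishes at the earlier pivots. So the $l$th map adds to the $l$th coordinate a measurable function of the others. Set this function to zero where $S_1,\dots,S_{l-1}$ are incompatible with the pattern. By Fubini's theorem each map preserves Lebesgue measure, which proves the claim.

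The mutual information is at most the mean relative entropy of the conditional law of the replies with respect to any fixed probability measure. Taking the normalization of $\chi^{\otimes L}$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Keep only the three letters of the progression and label them $-1,0,1$, so that $r$ is affine in the label. We may assume $d=2k$; in odd dimension, freeze the last coordinate of $Z$. Encode two signs $u,v\in\{\pm1\}$ as the pair of letters
\[
\zeta(u,v):=\Big(\frac{u+v}2,\frac{u-v}2\Big),
\]
and extend $\zeta$ blockwise to $u,v\in\{\pm1\}^k$. Since $|\zeta(u,v)|^2=k$, the likelihood attached to any query has the form
\begin{equation}\label{eq:split}
\prod_i\ell_{b,\theta_i}(\zeta(u,v)_i)=\text{const}\cdot e^{\langle\vartheta,u\rangle}e^{\langle\vartheta',v\rangle}.
\end{equation}

\medskip
{\bf The target noise couples the signs.} For one block, let $W(y|u,v)$ be the density of $(Y_1,Y_2)$ given $(Z_1,Z_2)=\zeta(u,v)$. Then
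\[
\frac{W(y|1,1)\,W(y|{-1},-1)}{W(y|1,-1)\,W(y|{-1},1)}=\frac{\kappa(y_1)}{\kappa(y_2)},\qquad\kappa(y):=\frac{f(1,y)f(-1,y)}{f(0,y)^2}.
\]
Here $\log\kappa(y)$ is the second difference of $\log\tilde\ell_y$. The level sets of the second difference in $E$ are the lines $\Gamma_b$, so $\kappa$ is not constant by Lemma~\ref{lem:curves}(a). For independent uniform signs $U,V$, it follows that $\Delta:=\MI(U;V|Y)>0$. With $\MI_1:=\MI(U;Y)$ and $\MI_2:=\MI(V;Y)$, the chain rule gives
\begin{equation}\label{eq:mac}
\MI(U;Y|V)=\MI_1+\Delta,\qquad\MI(V;Y|U)=\MI_2+\Delta,\qquad\MI(U,V;Y)=\MI_1+\MI_2+\Delta.
\end{equation}
From now on $U,V,Y$ and $W$ refer to all $k$ blocks. We write $W(y|u)$, $W(y|v)$ and $W(y)$ for the uniform averages over the omitted variables.

\medskip
{\bf The data law.} Let $n_j=\lceil e^{(\MI_j+\Delta/3)k}\rceil$. Draw codebooks $\mathcal A=(u^a,w_a)_{a\le n_1}$ and $\mathcal B=(v^{a'},w'_{a'})_{a'\le n_2}$. All entries are independent, the words are uniform on $\{\pm1\}^k$, and the weights are uniform on $[1,2]$. Set
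\[
\pi\propto\sum_{a,a'}w_aw'_{a'}\,\delta_{\zeta(u^a,v^{a'})}.
\]
We compare three experiments, each with $Z=\zeta(U,V)$ and with queries answered using $\pi$.
\begin{itemize}
\item Under $\PP$, $(U,V)=(u^{a},v^{a'})$ for a pair of indices drawn proportionally to $w_aw'_{a'}$.
\item Under $\PP_1$, the pair of indices is uniform.
\item Under $\PP_0$, $(U,V)$ is uniform and independent of the codebooks.
\end{itemize}
The first is the actual experiment, averaged over $\pi$. Since $\PP\le4\PP_1$, it suffices to prove \eqref{eq:fail} under $\PP_1$.

Under $\PP_1$, consider the posterior odds, computed from $\pi$ and $Y$, against the true pair of indices. Their conditional mean given $(U,V,Y)$ is at most
\[
4\,\frac{n_1W(Y|V)+n_2W(Y|U)+n_1n_2W(Y)}{W(Y|U,V)}.
\]
By \eqref{eq:mac} and the law of large numbers, this is at most $e^{-\Delta k/4}$ with high probability. Hence
\begin{equation}\label{eq:decode}
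|\tilde m_\pi(Y)-\tilde\psi(Y,Z)|\to0\quad\text{in $\PP_1$-probability}.
\end{equation}

\medskip
{\bf The conversation.} Fix the input $y$ and the random seed of the converter, and draw the codebooks as above. By \eqref{eq:split}, the answer to a query is determined by the $k+1$ sums
\[
\sum_aw_ae^{\langle\vartheta,u^a\rangle},\qquad\sum_aw_au^a_je^{\langle\vartheta,u^a\rangle}\quad(j\le k),
\]
and the corresponding sums for $\mathcal B$. Let two speakers supply these sums as in Lemma~\ref{lem:pivot}, and let $T$ be the list of all their replies. The output of the converter is a function of $T$.

Each reply is a function of one codebook and the earlier replies. By induction, $\mathcal A$ and $\mathcal B$ are conditionally independent given $T$. Applying Lemma~\ref{lem:pivot} conditionally on $\mathcal B$ gives $\MI((u^a)_a;T)\le CNk^2$. Define
\[
\varphi_T(u):=\frac{2^k}{n_1}\sum_a\Pr(u^a=u\,|\,T),
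\]
and define $\varphi'_T(v)$ likewise from $\mathcal B$. The words are independent, so $\sum_a\MI(u^a;T)\le CNk^2$. Convexity of relative entropy and the inequality $x\log x-x+1\ge\frac12(1-x)_+^2$ then yield
\begin{equation}\label{eq:flat}
\E\,2^{-k}\sum_u(1-\varphi_T(u))_+^2\le\frac{2CNk^2}{n_1}.
\end{equation}

\medskip
{\bf Comparison of $\PP_1$ and $\PP_0$.} By the conditional independence, every bounded $H$ satisfies
\begin{align*}
\E_1H(Y,T,U,V)&=\int\E\Big[4^{-k}\sum_{u,v}\varphi_T(u)\varphi'_T(v)W(y|u,v)H(y,T,u,v)\Big]\mathrm dy\\
&=\E_0\big[\varphi_T(U)\varphi'_T(V)H(Y,T,U,V)\big].
\end{align*}
Inside the integral, $T$, $\varphi$ and $\varphi'$ are those for the fixed input $y$. The total variation distance between the two laws of $(Y,T,U,V)$ is therefore
\[
\E_0\big(1-\varphi_T(U)\varphi'_T(V)\big)_+\le\E_0(1-\varphi_T(U))_++\E_0(1-\varphi'_T(V))_+.
\]
Under $\PP_0$, the law of $U$ given $(Y,T)$ is $2^{-k}W(Y|u)/W(Y)$. With high probability, $W(Y|U)/W(Y)\le e^{(\MI_1+\Delta/6)k}$. So \eqref{eq:flat} and the Cauchy--Schwarz inequality give
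\[
\E_0(1-\varphi_T(U))_+\le o(1)+\big(2CNk^2e^{-\Delta k/6}\big)^{1/2},
\]
and similarly for $V$. If $N\le e^{\Delta k/12}$, the distance tends to zero uniformly in the seed.

Under $\PP_0$, the output is conditionally independent of $Z$ given $Y$. By Lemma~\ref{lem:blind}, $|\hat m-\tilde\psi(Y,Z)|^2\ge c_0d$ with high probability under $\PP_0$, and hence under $\PP_1$. Together with \eqref{eq:decode}, this proves the theorem.
\end{proof}

\subsection{Bessel, Squared Bessel, CIR and CEV Processes}

We return to a general finite alphabet. For every target, the $Y_i$ have Gaussian tails, uniformly in $\pi$. Thus $|Y|_\infty\le\log d$ with high probability.

\begin{theorem}\label{thm:bessel}
Let the source have type $(r,g_\nu)$ with $\nu\notin\frac12+\mathbb Z$. There is $C$ such that the following hold for all large $d$, all $\varepsilon\in(0,\frac12)$, and all inputs $y$ with $|y|_\infty\le\log d$.
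\begin{enumerate}
\item[(a)] If the source is BES and the target is VE or VP, a deterministic converter achieves $|\hat m-\tilde m_\pi(y)|_\infty\le\varepsilon$ for every $\pi$, using $(d+\log(1/\varepsilon))^C$ exact queries.
\item[(b)] For any target, a randomized converter achieves the same accuracy with probability at least $1-\varepsilon$ for every $\pi$, using $\varepsilon^{-3}\exp(Cd^{1/5}\log^2d)$ exact queries.
\end{enumerate}
All queries can be made at a single, arbitrary time.
\end{theorem}

Theorem~\ref{thm:gauss} exploited the algebraic relation \eqref{eq:split} among Gaussian likelihoods. Bessel likelihoods satisfy no relation of this kind.

\begin{theorem}[Siegel \cite{Siegel}; see also Kolchin \cite{Kolchin}]\label{thm:siegel}
Let $\nu\notin\frac12+\mathbb Z$, and let $\xi_1,\dots,\xi_K$ be nonzero complex numbers with distinct squares. Then the $2K$ functions $J_\nu(\xi_j\lambda)$, $J_\nu'(\xi_j\lambda)$ are algebraically independent over $\mathbb C(\lambda)$.
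\end{theorem}

Fix $b>0$ and put $G_z(\lambda):=\ell_{b,\lambda}(z)$. Take the $\xi_j$ to be the numbers $\mathrm i\,r(z)$. Up to the common factor $\lambda^{-\nu}$, the functions $G_z,G_z'$ are obtained from those in Theorem~\ref{thm:siegel} by an invertible linear substitution over $\mathbb C(\lambda)$. Consequently,
\begin{equation}\label{eq:indep}
\text{no nonzero homogeneous polynomial over $\mathbb C(\lambda)$ vanishes at $(G_z,G'_z)_{z\in\sZ}$.}
\end{equation}
This allows us to treat the $G_z$ and $G_z'$ as free variables, and to replace them by functions of our choice.

\begin{lemma}\label{lem:interp}
Partition the coordinates into $M$ groups, and let $j(i)$ be the group of $i$. Let $h\in\R^d$, let $v_j,v_j'$ be real functions on $\sZ$ for $j\le M$, and let $L\ge d$ be an integer. With $(L+1)^{(2K+2)M}$ exact queries, one can compute the following to any prescribed accuracy, uniformly in $\pi$:
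\begin{enumerate}
\item[(i)] the Taylor coefficients at $0$, up to order $L$, of $s\mapsto\Pi\big((v_{j(i)}e^{sh_ir})_i\big)$;
\item[(ii)] the number $\Pi\big((v_{j(i)}+h_iv'_{j(i)})_i\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\in(0,\infty)^M$ and small $s$, let
\[
P(\lambda,s):=\Pi\big((\ell_{b,\lambda_{j(i)}+sh_i})_i\big)=\sum_{l\ge0}P_l(\lambda)s^l.
\]
One query gives $\nabla_\lambda\log P$ and $\partial_s\log P$ at one point.

\emph{Step 1: computing $P_0$.} We have $P_0=\sum_{\mathbf n}\pi_{\mathbf n}G^{\mathbf n}$, where $G^{\mathbf n}(\lambda)=\prod_{j,z}G_z(\lambda_j)^{n_{jz}}$. Here $\pi_{\mathbf n}$ is the probability that, for all $j$ and $z$, the letter $z$ occurs $n_{jz}$ times in group $j$. There are $D\le(d+1)^{KM}$ such monomials, and they are linearly independent by \eqref{eq:indep}.

The vector fields $G^{\mathbf n}\nabla G^{\mathbf n'}-G^{\mathbf n'}\nabla G^{\mathbf n}$ span a space of dimension at most $D^2$. Choose $D^2$ points such that no nonzero element of this space vanishes at all of them, and query $\nabla\log P_0$ there. Suppose that $F=\sum c_{\mathbf n}G^{\mathbf n}$ satisfies the linear equations $\nabla F=F\,\nabla\log P_0$ at these points. Then $P_0\nabla F-F\nabla P_0$ vanishes identically, so $F/P_0$ is constant. The further equation $\sum c_{\mathbf n}=1$ gives $F=P_0$. Thus $P_0$ is known exactly.

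\emph{Step 2: computing $P_1,\dots,P_L$ at a given $\lambda$.} Query $\partial_s\log P(\lambda,s)$ at $s=0,s_0,\dots,(L-1)s_0$. As $s_0\to0$, the finite difference quotients converge to the derivatives of $\log P(\lambda,\cdot)$ at $0$ of orders $1,\dots,L$. The convergence is uniform in $\pi$, since $\log P$ is smooth in $(\pi,s)$ and $\pi$ ranges over a compact simplex. As $P_0(\lambda)$ is known, $L$ queries give $P_1(\lambda),\dots,P_L(\lambda)$ to any accuracy.

\emph{Step 3: interpolation.} Bessel's equation reads $G_z''=r(z)^2G_z-(2\nu+1)\lambda^{-1}G_z'$. Hence $G_z^{(n)}=A_nG_z+B_nG_z'$, where $A_n,B_n$ are polynomials in $r=r(z)$ and $x=1/\lambda$. They are given by $(A_0,B_0)=(1,0)$ and
\[
A_{n+1}=r^2B_n-x^2\partial_xA_n,\qquad B_{n+1}=A_n-(2\nu+1)xB_n-x^2\partial_xB_n.
\]
Their degree in $x$ is at most $n$. Moreover $(A_1,B_1)=(0,1)$, and $A_n+rB_n=r^n$ at $x=0$. Regard $x_j$, $v_j(z)$ and $v'_j(z)$ as indeterminates, and define polynomials $Q_l$ by
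\[
\sum_{l\ge0}Q_l\,s^l=\Pi\bigg(\Big(\sum_{n\ge0}\frac{(sh_i)^n}{n!}\big[A_n(r,x_{j(i)})\,v_{j(i)}+B_n(r,x_{j(i)})\,v'_{j(i)}\big]\Big)_i\bigg).
\]
Let $\mathcal Q$ be the space of polynomials that, for each $j$, have degree at most $L$ in $x_j$ and are homogeneous in $(v_j,v_j')$ of degree equal to the size of group $j$. It contains $Q_0,\dots,Q_L$, and its dimension is $D'\le(L+1)^{(2K+1)M}$.

The substitution $x_j=1/\lambda_j$, $v_j(z)=G_z(\lambda_j)$, $v_j'(z)=G_z'(\lambda_j)$ sends $Q_l$ to $P_l$. It is injective on $\mathcal Q$, being a tensor product of $M$ maps that are injective by \eqref{eq:indep}. So there are $D'$ points $\lambda$, independent of $\pi$, such that the values of $P_l$ at these points determine $Q_l$ through a fixed linear map. By Step 2, we obtain the coefficients of $Q_0,\dots,Q_L$ to any accuracy. The total number of queries is $D^2+LD'\le(L+1)^{(2K+2)M}$.

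For (i), evaluate $Q_l$ at $x_j=0$ and $v_j'=rv_j$. For (ii), note that a term of $Q_l$ has total degree $l$ in the $v'_j$ exactly when each of its factors has $n\le1$. The sum of these terms over $l\le d$ is $\Pi((v_{j(i)}+h_iv'_{j(i)})_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bessel}]
For a coordinate $i_0$ and a letter $z$, let $F_{i_0,z}$ be $\Pi((\tilde\ell_{y_i})_i)$ with the $i_0$th argument multiplied by the indicator of $z$. Then
\[
\tilde m_\pi(y)_{i_0}=\sum_z\tilde\psi(y_{i_0},z)F_{i_0,z}\Big/\sum_zF_{i_0,z}.
\]
It suffices to find each $F_{i_0,z}$ with relative error a small multiple of $\varepsilon$. The denominator is at least the known number $\prod_i\min_\sZ\tilde\ell_{y_i}>0$, so the additive errors in Lemma~\ref{lem:interp} can be made negligible.

(a) Here $\tilde r=r$ and $\tilde\ell_y=e^{-\tilde br^2}e^{yr}$. Apply Lemma~\ref{lem:interp}(i) with $h=y$ and two groups, one of which is $\{i_0\}$, and sum the Taylor series at $s=1$. Every exponent $\sum_iy_ir(z_i)$ lies in $[-H,H]$, where $H=r_*d\log d$. On this interval, truncating the exponential series at order $L$ causes a relative error of at most $e^{2H}H^{L+1}/(L+1)!$. Thus $L=O(d\log d+\log(1/\varepsilon))$ is enough, and at most $dK(L+1)^{4K+4}$ queries are used.

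(b) We approximate the target likelihoods by tangent lines and remove the bias by random rounding. By \eqref{eq:g}, $\tilde\ell_y$ is defined for all real $y$ and satisfies $|\partial_y^n\tilde\ell_y|\le\tilde r_*^n\tilde\ell_y$. Let $\delta=d^{-1/5}$, and write $y_i=\bar y_i+h_i$ with $\bar y_i\in\delta\mathbb Z$ and $|h_i|\le\delta$. By Taylor's formula, for large $d$ the function $t_i:=\tilde\ell_{\bar y_i}+h_i\partial_y\tilde\ell_{\bar y_i}$ is positive and
\[
\tilde\ell_{y_i}=t_i\,(1+C_1\delta^2e_i)\quad\text{for some }e_i\in[-1,1]^\sZ.
\]
Draw independent vectors $\xi_i\in\{\pm1\}^\sZ$ with $\E\xi_i=e_i$, and let $p_i:=t_i(1+C_1\delta^2\xi_i)$. Then $\E p_i=\tilde\ell_{y_i}$ and $p_i/\tilde\ell_{y_i}=1+O(\delta^2)$, so
\[
\E\,p_i(z)p_i(z')\le(1+C_2\delta^4)\,\tilde\ell_{y_i}(z)\tilde\ell_{y_i}(z').
\]
Let $\hat F$ be $F_{i_0,z}$ with each $\tilde\ell_{y_i}$ replaced by $p_i$. Since $\Pi$ is multilinear with nonnegative coefficients,
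\[
\E\hat F=F_{i_0,z},\qquad\E\hat F^2\le e^{C_2d\delta^4}F_{i_0,z}^2=e^{C_2d^{1/5}}F_{i_0,z}^2.
\]
Group the coordinates by the value of $(\bar y_i,\xi_i)$, and give $i_0$ a group of its own. There are $M=O(d^{1/5}\log d)$ groups, and $p_i=v_j+h_iv'_j$ on group $j$ for suitable $v_j,v_j'$. Lemma~\ref{lem:interp}(ii) with $L=d$ computes $\hat F$ using $\exp(O(d^{1/5}\log^2d))$ queries.

Finally, average $O(d\varepsilon^{-3}e^{C_2d^{1/5}})$ independent copies of $\hat F$. By Chebyshev's inequality and a union bound, all $dK$ averages have the required accuracy with probability at least $1-\varepsilon$.
\end{proof}

With singleton groups, Step 1 of Lemma~\ref{lem:interp} uses only the linear independence of the functions $\theta\mapsto\ell_{b,\theta}(z)$. This also holds for $g=\exp$. So $K^{2d}$ exact Gaussian queries determine $\pi$, and the exponential order in Theorem~\ref{thm:gauss} is optimal.

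\section{Conclusion}\label{sc5}

Once the coordinates can take three values, changes of time and space are the only stable subexponential conversions among the models of \cite{TTZZ}. Exact scores behave differently: on a pixel alphabet, Bessel scores yield Gaussian scores at polynomial cost, while the converse has exponential cost. Theorems~\ref{thm:noisy} and~\ref{thm:bessel} together show that the noise in the former cannot be dropped, and that the converters in the latter are necessarily ill-conditioned. They are not practical algorithms. The lower bounds concern worst-case data, and do not exclude conversion for structured laws.

Two questions remain open. We do not know whether the exponent $1/5$ in Theorem~\ref{thm:bessel}(b) can be lowered. We also do not know the cost of exact conversion from a source of half-integer index, such as the three-dimensional Bessel process, for which $I_\nu$ is elementary and Siegel's theorem fails.

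\end{document}
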